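# Sharp Curvature Threshold for the Block Delayed Majorize-Minimize Subspace Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block delayed majorize-minimize memory gradient (BD3MG) algorithm is an asynchronous method for minimizing a non-convex function with $\mathcal L$-Lipschitz gradient. Its known convergence theorem requires surrogates with curvature of order $\mathcal L\tau^{3/2}$ when each block is updated at least once every $\tau$ iterations. General deterministic analyses of asynchronous block methods require order $\mathcal L\tau$. We show that $\mathcal L(\frac12\sqrt\tau+O(\ln\tau))$ suffices, and that the factor $\frac12$ is optimal. More generally, suppose that delays are at most $\delta$ and that a block is not revisited within $\sigma\le\delta$ iterations. The smallest curvature guaranteeing convergence is then
$$\mathcal L\Big(\tfrac12\sqrt{\delta/\sigma}+\tfrac1\pi\ln\sigma+O\big(1+\ln(\delta/\sigma)\big)\Big).$$
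The upper bound gives iterates of finite length under the Kurdyka-Łojasiewicz property of the objective alone. The lower bound comes from coercive semi-algebraic functions on which the algorithm has an attracting cycle.

**Keywords** Asynchronous optimization, block alternating method, majorization-minimization, non-convex optimization, Kurdyka-Łojasiewicz property, stability threshold.

## 1. Introduction

In an asynchronous block method, several workers update different blocks of variables without waiting for one another. Each update is thus computed from an outdated iterate. Convergence is restored by shortening the steps or, in Majorization-Minimization (MM) terms, by increasing the curvature of the surrogates. This damping reduces the benefit of parallelism, so it matters how much of it is needed.

Chalvidal, Chouzenoux, Fest and Lefort [7] introduced the BD3MG algorithm for the problem
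$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad f(x),\tag{1}$$
where $f$ is possibly non-convex and $\nabla f$ is $\mathcal L$-Lipschitz. Their main result [7, Theorem 4.2] is the convergence of the iterates to a stationary point. It requires a curvature larger than $\mathcal L\sqrt\tau(1+\tau)/2$, where $\tau$ bounds the time between two updates of a block. It also requires the Kurdyka-Łojasiewicz (KL) property of an auxiliary Lyapunov function. The best conditions we know for related deterministic block schemes are linear in the delay [8, 15, 16, 18].

In this work, we determine the curvature that BD3MG requires in the worst case, including the leading constants. The algorithm is left unchanged. Our contributions are:

- A convergence theorem with required curvature at most $\mathcal L\big(\frac12\sqrt{\delta/\sigma}+\frac1\pi\ln\sigma+\frac45\ln(\delta/\sigma)+5\big)$, for any number of workers. Here $\delta$ bounds the delay and $\sigma\le\delta$ is a lower bound on the time between two visits to a block. Under the scheduling assumption of [7], one can take $\delta=\tau-1$ and $\sigma=1$.
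- A lower bound matching both leading terms, which also shows that a remainder of order $\ln(\delta/\sigma)$ is unavoidable.
- Finite length and rates for the iterates under the KL property of $f$ itself, an extension left open in [7, Section 4.5].

Section 2 recalls the algorithm and discusses related work. Section 3 gives the assumptions and technical lemmas. Section 4 proves convergence, Section 5 proves optimality, and Section 6 concludes.

## 2. Considered algorithm

### 2.1. Notations

We fix a partition $\mathbb T$ of $\{1,\dots,N\}$ into $m$ blocks. For $\mathcal S\in\mathbb T$, $P_{\mathcal S}$ is the orthogonal projector of $\mathbb R^N$ onto the coordinates in $\mathcal S$, and $M_{(\mathcal S)}$ is the corresponding principal submatrix of a matrix $M$. We write $\preceq$ for the Loewner order, $\|v\|_M^2=\langle v,Mv\rangle$, and $\mathbf 1$ for a vector of ones. Empty sums are zero.

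### 2.2. The BD3MG scheme

There are $C\le m$ workers. Each initially receives $x^0$ and its own block. At iteration $k\in\mathbb N$, one worker returns an increment $d^k\in\mathbb R^N$ supported on its block $\mathcal B^k$. The master applies the increment. It then sends this worker $x^{k+1}$ and a block that no other worker holds.

The increment $d^k$ is therefore computed from $x^{\iota_k}$, where $\iota_k-1$ is the previous iteration of the same worker, and $\iota_k=0$ if there is none. We call this computation *job* $k$, and we call $\iota_k$ its *read time*. With $P_k=P_{\mathcal B^k}$, the scheme [7, Eq. (14)] reads
$$x^{k+1}=x^k+d^k,\qquad d^k=\underset{d\in V^k}{\arg\min}\ \langle\nabla f(x^{\iota_k}),d\rangle+\tfrac12\|d\|^2_{A(x^{\iota_k})}.\tag{2}$$
Here $A(x)$ is the symmetric curvature matrix of the surrogate. The subspace $V^k$ is spanned by $P_k\nabla f(x^{\iota_k})$ and $P_k(x^{\iota_k}-x^{\iota_k-1})$, with $x^{-1}=0$. Our proofs apply to any subspace of the range of $P_k$ containing the first of these vectors.

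Two workers never hold the same block simultaneously. This *non-overlap rule* is equivalent to
$$j<k\ \text{ and }\ \mathcal B^j=\mathcal B^k\quad\Longrightarrow\quad j<\iota_k.\tag{3}$$

### 2.3. Link with existing works

When $A=\alpha I$, scheme (2) is delayed block gradient descent with stepsize $1/\alpha$. For delays at most $\delta$, Sun, Hannah and Yin [15] require $\alpha>\mathcal L(\delta+\frac12)$. Davis [8] accounts for the number of times a block is repeated within a delay window. In terms of $(\mathcal L,\delta,\sigma)$, his condition has order $\mathcal L\delta/\sqrt\sigma$. The conditions of [16, 18] are linear in the delay, and that of [6] is quadratic. These works allow inconsistent reads, and some allow non-smooth terms or blockwise Lipschitz constants. We do not cover those settings. Our gain comes from (3) and from the fact that each worker reads an actual iterate.

For asynchronous stochastic gradient descent, where every update concerns all coordinates, an inverse stepsize of order $\mathcal L\sqrt{C\delta}$ is obtained in [11]. The recent preprint [9] removes the dependence on $\delta$. Section 5 shows that this dependence cannot be removed for non-convex block methods, even with two workers.

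Several of our tools have classical origins. The logarithmic norm of triangular truncation is due to [12], and the constant $1/\pi$ to [1]. It was applied to cyclic coordinate descent on quadratics in [14]. Lemma 3.2 is a nonlinear version, based on the known square-root factorization of the summation matrix [3, 10]. Lemmas 3.2 and 3.3 both use the principle that contractions decrease Dirichlet forms [4]. The KL argument follows the pattern of [2, 5], and its case distinction is close to the rules for separable sums in [13, 17].

## 3. Assumptions and preliminary results

### 3.1. Assumptions

**Assumption 1.** *The function $f$ is coercive and differentiable, and $\nabla f$ is $\mathcal L$-Lipschitz with $\mathcal L>0$.*

**Assumption 2.** *(Schedule) There are integers $\tau\ge1$, $\delta\ge0$ and $\sigma\ge1$ such that:*

*(i) any $\tau$ consecutive iterations update every block;*

*(ii) $k-\iota_k\le\delta$ for every $k$;*

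*(iii) if $j<k$ and $\mathcal B^j=\mathcal B^k$, then $k-j\ge\sigma$, and also $\iota_k-\iota_j\ge\sigma$ unless $\iota_j=0$.*

Assumptions 1 and 2(i) are those of [7]. The next proposition shows that (ii) and (iii) add no restriction.

**Proposition 3.1.** *Assumption 2(i) implies (ii) with $\delta=\tau-1$ and (iii) with $\sigma=1$. If the master always assigns the free block that has waited longest (first-in, first-out rule), then (iii) holds with $\sigma=m-C+1$.*

*Proof.* For $k<\tau$, the bound $k-\iota_k\le\tau-1$ is immediate. For $k\ge\tau$, block $\mathcal B^k$ was updated at some $j\in[k-\tau,k-1]$, and (3) gives $\iota_k>j$. Property (iii) with $\sigma=1$ follows from $\iota_j\le j<\iota_k\le k$.

Under the first-in, first-out rule, the block released at iteration $j$ has $m-C$ blocks ahead of it, and one block is assigned per iteration. Hence $\iota_k\ge j+m-C+1$, which gives both inequalities in (iii). □

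Let $a_j=4^{-j}\binom{2j}{j}$. Define $\beta(0)=0$ and
$$\kappa_\sigma=\sum_{j=0}^{\sigma-2}a_j^2,\qquad \beta(r)=\min\Big\{\sqrt r,\ \tfrac12\sqrt r+\tfrac45\ln r+\tfrac94\Big\}\quad(r\ge1),$$
$$\Lambda(\delta,\sigma)=\tfrac12+\kappa_\sigma+\beta(\lceil\delta/\sigma\rceil).\tag{4}$$
Wallis' inequality $a_j^2\le1/(\pi j)$ gives $\kappa_\sigma\le\frac43+\frac1\pi\ln\sigma$. For $\rho=\delta/\sigma\ge1$, we have $\sqrt{\lceil\rho\rceil}\le\sqrt\rho+\frac12$ and $\lceil\rho\rceil\le2\rho$. Therefore
$$\Lambda(\delta,\sigma)\le\tfrac12\sqrt\rho+\tfrac1\pi\ln\sigma+\tfrac45\ln\rho+5.\tag{5}$$

**Assumption 3.** *(Curvature) There exist $\underline\nu,\overline\nu>0$ such that, for every $k$,*
$$\big(\mathcal L\Lambda(\delta,\sigma)+\underline\nu\big)I\preceq A_{(\mathcal B^k)}(x^{\iota_k})\preceq\overline\nu I.$$

No separate majorization hypothesis is needed. We abbreviate $\Lambda(\delta,\sigma)$ to $\Lambda$.

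### 3.2. Technical lemmas

The first lemma contains all that we use about the subspace step. It is essentially [7, Eq. (16) and Lemmas 3.2-3.3].

**Lemma 3.1.** *Under Assumptions 1-3, for all $k\ge0$ and $n\ge2\tau$,*
$$\langle\nabla f(x^{\iota_k}),d^k\rangle\le-(\mathcal L\Lambda+\underline\nu)\|d^k\|^2,\tag{6}$$
$$\|\nabla f(x^n)\|\le(\overline\nu+\mathcal L\tau)\sum_{k=n-2\tau}^{n-1}\|d^k\|.\tag{7}$$

*Proof.* Let $g=P_k\nabla f(x^{\iota_k})$. By optimality, $g+A(x^{\iota_k})d^k$ is orthogonal to $V^k$. Testing against $d^k$ gives (6). Testing against $g$ gives $\|g\|\le\overline\nu\|d^k\|$. By Assumption 2(i),
$$\|\nabla f(x^n)\|\le\sum_{k=n-\tau}^{n-1}\|P_k\nabla f(x^n)\|\le\sum_{k=n-\tau}^{n-1}\big(\overline\nu\|d^k\|+\mathcal L\|x^n-x^{\iota_k}\|\big).$$
In this sum $\iota_k>n-2\tau$, by Proposition 3.1. This yields (7). □

We will cut time into cells of $\sigma$ iterations. The next lemma controls the effect of delays inside a cell.

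**Lemma 3.2.** *Let $F:\mathbb R^N\to\mathbb R^N$ be $\mathcal L$-Lipschitz. Let $y_0,\dots,y_n$ have pairwise orthogonal increments $y_i-y_{i-1}$. Let $\Pi_1,\dots,\Pi_n$ be orthogonal projectors with pairwise orthogonal ranges. Then*
$$\sum_{i=1}^n\|\Pi_i(F(y_i)-F(y_0))\|^2\le\mathcal L^2\kappa_{n+1}^2\sum_{i=1}^n\|y_i-y_{i-1}\|^2.$$

*Proof.* We have $(1-z)^{-1/2}=\sum_ja_jz^j$ and $(1-z)^{1/2}=\sum_jb_jz^j$, where $b_0=1$ and $b_j=a_j-a_{j-1}<0$ for $j\ge1$. By Parseval's identity, for $s\ge1$,
$$\sum_{l\ge0}b_lb_{l+s}=\frac1{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\xi}|\cos(s\xi)\,d\xi=-c_s,\qquad c_s=\frac4{\pi(4s^2-1)}.\tag{8}$$
For vectors $u_0,\dots,u_n$, put
$$(Tu)_t=\sum_{i=1}^tb_{t-i}(u_i-u_0)=\sum_{i=1}^ta_{t-i}(u_i-u_{i-1}),\qquad\mathcal E(u)=\sum_{t=1}^n\|(Tu)_t\|^2.$$
Then $\mathcal E(u)=\sum_{i,j=1}^nM_{ij}\langle u_i-u_0,u_j-u_0\rangle$, where $M_{ij}=\sum_{t=\max(i,j)}^nb_{t-i}b_{t-j}$.

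For $i\ne j$, $M_{ij}$ is obtained from the series in (8) by deleting positive terms, so $M_{ij}<0$. Since $(a_j)$ decreases and $b_j<0$ for $j\ge1$, the row sums satisfy
$$m_i=\sum_jM_{ij}=\sum_{t=i}^nb_{t-i}a_{t-1}\ge a_{i-1}\sum_{t=i}^nb_{t-i}=a_{i-1}a_{n-i}>0.$$
Hence
$$\mathcal E(u)=\sum_im_i\|u_i-u_0\|^2+\sum_{i<j}|M_{ij}|\,\|u_i-u_j\|^2$$
is a positive combination of squared distances. For $u_i=F(y_i)$, it follows that $\mathcal E(u)\le\mathcal L^2\mathcal E(y)$. Orthogonality of the increments gives $\mathcal E(y)\le\kappa_{n+1}\sum_i\|y_i-y_{i-1}\|^2$.

Finally, $u_i-u_0=\sum_{t=1}^ia_{i-t}(Tu)_t$. The Cauchy-Schwarz inequality gives
$$\sum_i\|\Pi_i(u_i-u_0)\|^2\le\kappa_{n+1}\sum_i\sum_t\|\Pi_i(Tu)_t\|^2\le\kappa_{n+1}\mathcal E(u).\qquad\square$$

The last lemma controls the effect of delays across cells.

**Lemma 3.3.** *Let $F:\mathbb R^N\to\mathbb R^N$ be $\mathcal L$-Lipschitz and $r\in\mathbb N$. Consider finitely many vectors $d^k$, supported on blocks $\mathcal B^k\in\mathbb T$, and integers $p_k\le q_k\le p_k+r$. Assume that $q_j<q_k$ and $q_j\le p_k$ whenever $j<k$ and $\mathcal B^j=\mathcal B^k$. Let $(Y_q)_{q\in\mathbb Z}$ satisfy $Y_{q+1}-Y_q=\sum_{k:\,q_k=q}d^k$. Then*
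$$\sum_k\langle F(Y_{q_k})-F(Y_{p_k}),d^k\rangle\le\mathcal L\beta(r)\sum_k\|d^k\|^2.\tag{9}$$

*Proof.* We may assume $\mathcal L=1$ and $r\ge1$. Put $E=\sum_k\|d^k\|^2$, $\gamma_k=\max(q_k-p_k,1)\in[1,r]$, and
$$v_q=Y_{q+1}-Y_q,\qquad h_q=F(Y_{q+1})-F(Y_q),\qquad w_q=\sum_{k:\,p_k\le q<q_k}d^k.$$
The left side of (9) is the scalar product $\langle h,w\rangle$ in $\ell^2(\mathbb Z;\mathbb R^N)$. Each of the sums defining $v_q$ and $w_q$ involves distinct blocks. Therefore
$$\|h\|^2\le\|v\|^2=E,\qquad\|w\|^2\le\sum_k\gamma_k\|d^k\|^2\le rE,\tag{10}$$
which gives the bound $\sqrt r\,E$.

For the other bound, let $\hat u$ denote the Fourier series of a sequence $u$. For a weight $\mu\ge0$, write $\|u\|_\mu^2=\frac1{2\pi}\int_0^{2\pi}\mu\|\hat u\|^2d\xi$. With $\omega(\xi)=|1-e^{\mathrm i\xi}|$ and $\epsilon=r^{-1/2}$, we have
$$2\langle h,w\rangle\le\|h\|^2_{1/(\epsilon+\omega)}+\epsilon\|w\|^2+\|w\|_\omega^2.\tag{11}$$
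We will use the identity
$$\frac1{\epsilon+\omega}=\frac2\pi\int_0^\infty\frac{\mu_t}{t^2+\epsilon^2}\,dt,\qquad\mu_t=\frac{t^2}{t^2+\omega^2}.\tag{12}$$

*Step 1: comparison of $h$ and $v$.* Fix $t>0$, and take $\theta\in(0,1)$ with $t^2=(1-\theta)^2/\theta$. Then $\mu_t=(1-\theta)^2/|1-\theta e^{\mathrm i\xi}|^2$ is a multiple of the Poisson kernel. Its Fourier coefficients $\varpi_s$ are positive, even in $s$, and sum to $1$. Consequently,
$$\mu_t=\frac{t^2(1-\mu_t)}{\omega^2}=t^2\sum_{s\ge1}\varpi_s\,\big|1+e^{\mathrm i\xi}+\dots+e^{\mathrm i(s-1)\xi}\big|^2.$$
It follows that
$$\|h\|^2_{\mu_t}=t^2\sum_{s\ge1}\varpi_s\sum_q\|F(Y_{q+s})-F(Y_q)\|^2\le t^2\sum_{s\ge1}\varpi_s\sum_q\|Y_{q+s}-Y_q\|^2=\|v\|^2_{\mu_t}.$$

*Step 2: bound on $v$.* Define $u$ by $\hat u=\mu_t\hat v$. Then
$$\|v\|^2_{\mu_t}=\langle v,u\rangle=\sum_q\|u_q\|^2+t^{-2}\sum_q\|u_{q+1}-u_q\|^2.$$
Let $I_k=\{q_k-\gamma_k+1,\dots,q_k\}$, and set
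$$X_k^2=\sum_{q\in I_k}\|P_ku_q\|^2,\qquad Z_k^2=\sum_{q,\,q+1\in I_k}\|P_k(u_{q+1}-u_q)\|^2,\qquad N_k=X_k^2+t^{-2}Z_k^2.$$
The intervals $I_k$ attached to one block are disjoint, so $\sum_kN_k\le\|v\|^2_{\mu_t}$. On $I_k$, the function $q\mapsto\|P_ku_q\|^2$ is at most its mean plus its total variation. Thus
$$\|P_ku_{q_k}\|^2\le X_k^2/\gamma_k+2X_kZ_k\le(1/\gamma_k+t)N_k.$$
We also have $\|P_ku_{q_k}\|^2\le N_k$. Applying the Cauchy-Schwarz inequality to $\|v\|^2_{\mu_t}=\sum_k\langle d^k,P_ku_{q_k}\rangle$ yields
$$\|v\|^2_{\mu_t}\le\sum_k\big(1/\gamma_k+\min(t,1)\big)\|d^k\|^2.$$
Together with Step 1 and (12), this gives
$$\|h\|^2_{1/(\epsilon+\omega)}\le\sum_k\Big(\frac{\sqrt r}{\gamma_k}+\frac{\ln(1+r)+2}\pi\Big)\|d^k\|^2.\tag{13}$$

*Step 3: bound on $w$.* By (8) and $\omega(0)=0$, we have $\omega=\sum_{s\ge1}c_s|1-e^{\mathrm is\xi}|^2$. On each block, $w_{q+s}-w_q$ has at most two terms $\pm d^k$. A given $d^k$ occurs for at most $2\min(s,r)$ values of $q$. Since $\sum_{s\ge j}c_s=2/(\pi(2j-1))$,
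$$\|w\|^2_\omega=\sum_{s\ge1}c_s\sum_q\|w_{q+s}-w_q\|^2\le4E\sum_{s\ge1}c_s\min(s,r)=\frac{8E}\pi\sum_{j=1}^r\frac1{2j-1}\le\frac{8+4\ln r}\pi E.\tag{14}$$

*Conclusion.* For $\gamma\in[1,r]$, we have $\sqrt r/\gamma+\gamma/\sqrt r\le\sqrt r+1$. Inserting (10), (13) and (14) into (11), we obtain
$$2\langle h,w\rangle\le\Big(\sqrt r+1+\frac{5\ln r+10+\ln2}\pi\Big)E\le\Big(\sqrt r+\frac85\ln r+\frac92\Big)E.\qquad\square$$

The last step explains the factor $\frac12$. A short job can be repeated often, which costs $\sqrt r/\gamma_k$. A long job uses old information, which costs $\gamma_k/\sqrt r$. The non-overlap rule prevents a job from incurring both costs in full.

## 4. Convergence results

We first prove a descent inequality over arbitrary ranges of iterations. It replaces the Lyapunov function of [7]. We then deduce the convergence of the objective values, and finally that of the iterates.

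### 4.1. Descent inequality

With the convention $d^k=0$ for $k<0$, set
$$\varepsilon_n=\mathcal L\Big(\sum_{k=n-\tau}^{n-1}\|d^k\|\Big)\Big(\sum_{k=n}^{n+\tau-1}\|d^k\|\Big).$$
In particular, $\varepsilon_0=0$.

**Proposition 4.1.** *Under Assumptions 1-3, for all $0\le n<n'$,*
$$f(x^{n'})+\underline\nu\sum_{k=n}^{n'-1}\|d^k\|^2\le f(x^n)+\varepsilon_n.\tag{15}$$

*Proof.* All sums over $k$ are restricted to $n\le k<n'$, and $E=\sum_k\|d^k\|^2$. For $t\in\mathbb Z$, let $y^t=x^{\min(\max(t,n),n')}$ and $g_t=\nabla f(y^t)$. Set
$$p_k=\lfloor\iota_k/\sigma\rfloor,\qquad q_k=\lfloor k/\sigma\rfloor,\qquad Y_q=y^{q\sigma}.$$
By Assumption 2(iii), $Y_{q+1}-Y_q=\sum_{k:\,q_k=q}d^k$ is an orthogonal sum. We apply the descent lemma between $Y_q$ and $Y_{q+1}$ and sum over $q$. This gives
$$f(x^{n'})-f(x^n)\le\sum_k\langle g_{\sigma q_k},d^k\rangle+\frac{\mathcal L}2E=\Sigma_1+\Sigma_2+\Sigma_3+\frac{\mathcal L}2E,$$
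where
$$\Sigma_1=\sum_k\langle g_{\sigma q_k}-g_{\sigma p_k},d^k\rangle,\qquad\Sigma_2=\sum_k\langle g_{\sigma p_k}-g_{\iota_k},d^k\rangle,\qquad\Sigma_3=\sum_k\langle g_{\iota_k},d^k\rangle.$$

By (3) and Assumption 2(ii)-(iii), Lemma 3.3 applies with $r=\lceil\delta/\sigma\rceil$. Hence $\Sigma_1\le\mathcal L\beta(r)E$.

For $\Sigma_2$, fix $p$. Jobs with $\iota_k=p\sigma$ contribute zero. Jobs with $p\sigma<\iota_k<(p+1)\sigma$ have distinct blocks, by Assumption 2(iii). We apply Lemma 3.2 to $y^{p\sigma},\dots,y^{p\sigma+\sigma-1}$, with $\Pi_i=\sum_{k:\,\iota_k=p\sigma+i}P_k$. This yields
$$\sum_{k:\,p_k=p}\|P_k(g_{\iota_k}-g_{p\sigma})\|^2\le\mathcal L^2\kappa_\sigma^2\sum_{k:\,q_k=p}\|d^k\|^2.$$
Summation over $p$ and the Cauchy-Schwarz inequality give $\Sigma_2\le\mathcal L\kappa_\sigma E$.

For $\Sigma_3$, note that $g_{\iota_k}=\nabla f(x^{\iota_k})$ unless $\iota_k<n$. In that case $g_{\iota_k}=\nabla f(x^n)$, and Proposition 3.1 gives $\iota_k>n-\tau$ and $k<n+\tau$. By (6) and the Lipschitz property, $\Sigma_3\le-(\mathcal L\Lambda+\underline\nu)E+\varepsilon_n$.

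Adding the three bounds and using (4) proves (15). □

### 4.2. General behaviour

**Theorem 4.1.** *Under Assumptions 1-3, $f(x^k)\le f(x^0)$ for every $k$, and*
$$\sum_{k\ge0}\|d^k\|^2\le\big(f(x^0)-\min f\big)/\underline\nu.$$
*Moreover, $f(x^k)$ converges to a finite limit $f^\infty$, and $\nabla f(x^k)\to0$. The set $\Omega$ of cluster points of $(x^k)$ is non-empty and compact. On $\Omega$, $f=f^\infty$ and $\nabla f=0$.*

*Proof.* The first two claims follow from (15) with $n=0$. Hence $(x^k)$ is bounded by coercivity, $d^k\to0$, and $\varepsilon_n\to0$. Inequality (15) gives $\limsup_kf(x^k)\le f(x^n)+\varepsilon_n$ for every $n$. Taking the lower limit in $n$ shows that $f(x^k)$ converges. The gradient tends to zero by (7). The claims on $\Omega$ follow from boundedness and continuity. □

### 4.3. Convergence of the iterates

Let $\Phi_\zeta$ be the set of continuous concave functions $\varphi:[0,\zeta)\to\mathbb R_+$ that vanish at $0$ and are $C^1$ with $\varphi'>0$ on $(0,\zeta)$.

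**Definition 4.1.** *The function $f$ is KL if, for every $\bar x$, there exist $\zeta>0$ and $\varphi\in\Phi_\zeta$ such that*
$$\varphi'\big(f(x)-f(\bar x)\big)\|\nabla f(x)\|\ge1\tag{16}$$
*for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\zeta$.*

We use two known facts. Differentiable semi-algebraic functions are KL [5]. If a KL function is constant on a compact set, then one pair $(\zeta,\varphi)$ gives (16) on a whole neighbourhood of that set [5, Lemma 6].

**Theorem 4.2.** *Let Assumptions 1-3 hold, and let $f$ be KL. Then*
$$\sum_{k\ge0}\|x^{k+1}-x^k\|<+\infty,$$
*and $(x^k)$ converges to a stationary point $x^*$ of $f$.*

*Suppose moreover that (16) holds at $x^*$ with $\varphi(t)$ proportional to $t^{1-\theta}$. If $\theta=\frac12$, the convergence is R-linear. If $\theta\in(\frac12,1)$, then $\|x^k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* For $j\in\mathbb N$, define
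$$U_j=\sum_{k\ge4j\tau}\|d^k\|^2,\qquad s_j=\sqrt{U_j-U_{j+1}},\qquad n_j=(4j+2)\tau,\qquad F_j=f(x^{n_j})-f^\infty.$$
If some $U_j$ vanishes, the sequence is eventually constant and Theorem 4.1 concludes. We thus assume that $U_j>0$ for all $j$.

Letting $n'\to\infty$ in (15) gives $\underline\nu\sum_{k\ge n_j}\|d^k\|^2\le F_j+\mathcal L\tau s_j^2$. Together with (7), this provides a constant $M>0$ such that
$$U_j\le M\big(\max(F_j,0)+s_j^2\big),\qquad\|\nabla f(x^{n_j})\|\le Ms_j.\tag{17}$$
Take $\varphi$ valid near $\Omega$. For small $u\ge0$, define the concave function
$$\Psi(u)=2\sqrt{2Mu}+2M^2\varphi\big(u/(2M)\big).$$
We claim that, for all large $j$,
$$s_j\Psi'(U_j)\ge1.\tag{18}$$
If $s_j^2\ge U_j/(2M)$, the first term of $\Psi$ suffices. Otherwise, (17) gives $F_j>U_j/(2M)>0$. Since $F_j\to0$ and $x^{n_j}$ approaches $\Omega$, (16) applies. As $\varphi'$ is non-increasing,
$$1\le\varphi'(F_j)\|\nabla f(x^{n_j})\|\le M\varphi'\big(U_j/(2M)\big)s_j.$$
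This proves (18).

By (18) and concavity, $s_j\le\Psi'(U_j)(U_j-U_{j+1})\le\Psi(U_j)-\Psi(U_{j+1})$. Hence, for large $j$,
$$\sum_{k\ge4j\tau}\|d^k\|\le2\sqrt\tau\sum_{l\ge j}s_l\le2\sqrt\tau\,\Psi(U_j).\tag{19}$$
The sequence has finite length, and its limit is stationary by Theorem 4.1.

For the rates, we repeat the argument with the given $\varphi$. Then $\Psi'(u)=O(u^{-\theta})$, so (18) gives $U_j-U_{j+1}\ge cU_j^{2\theta}$ for some $c>0$ and all large $j$. If $\theta=\frac12$, $U_j$ decreases geometrically. If $\theta>\frac12$, convexity gives $U_{j+1}^{1-2\theta}-U_j^{1-2\theta}\ge c(2\theta-1)$, so $U_j=O(j^{-1/(2\theta-1)})$. We conclude with (19) and $\Psi(u)=O(u^{1-\theta})$. □

### 4.4. Discussion

Theorem 4.2 contains [7, Theorem 4.2]. That result assumes that $A$ is positive definite and bounded, and that
$$A_{(\mathcal B^k)}(x^{\iota_k})-\tfrac12A_{(\mathcal B^k)}(x^k)\succeq\Big(\frac{\mathcal L\sqrt\tau(1+\tau)}2+\underline\nu\Big)I.$$
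This implies Assumption 3, because $\Lambda(\tau-1,1)\le\frac12+\sqrt{\tau-1}\le\frac{1+\tau}2$. Moreover, at a point $(x,\dots,x)$, the Lyapunov function of [7] has value $f(x)$ and gradient norm $\|\nabla f(x)\|$. Its KL property therefore implies that of $f$.

The gain is already large for moderate sizes. The first experiment of [7] uses $m=57$ blocks, $C=11$ workers and the first-in, first-out rule, for which $\sigma=47$. Assumption 2(i) forces $\tau\ge57$, so the constant of [7] exceeds $218\,\mathcal L$. For every $\tau\le95$, Assumption 3 holds with curvature $4.5\,\mathcal L$.

More generally, take the first-in, first-out rule with $C\le m/2$ and $\tau=O(m)$. A curvature $\mathcal L(\frac1\pi\ln m+O(1))$ then suffices.

## 5. Optimality of the curvature condition

### 5.1. Problem statement

Let $\Lambda^*(\delta,\sigma)$ be the infimum of the numbers $\lambda\ge0$ that can replace $\Lambda(\delta,\sigma)$ in Assumption 3 while preserving the convergence of $(x^k)$ in Theorem 4.2. The dimension, the number of workers and $\tau$ are arbitrary. Define $\Lambda^\circ(\tau)$ in the same way, over all schedules satisfying Assumption 2(i) with a given $\tau$.

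**Theorem 5.1.** *(i) For every $\tau\ge4$,*
$$\tfrac12\sqrt{\tau-3}\le\Lambda^\circ(\tau)\le\tfrac12\sqrt\tau+\tfrac45\ln\tau+3.$$
*(ii) There is an absolute constant $c_0$ such that, for all $1\le\sigma\le\delta$ and $\rho=\delta/\sigma$,*
$$\frac1{4\pi}\ln\rho-c_0\ \le\ \Lambda^*(\delta,\sigma)-\frac12\sqrt\rho-\frac1\pi\ln\sigma\ \le\ \frac45\ln\rho+5.$$
*In particular, $\Lambda^*(\delta,\sigma)\sim\frac12\sqrt{\delta/\sigma}+\frac1\pi\ln\sigma$ as $\delta\to\infty$, uniformly in $\sigma\in[1,\delta]$.*

The upper bounds follow from Theorem 4.2, Proposition 3.1, (4) and (5). The final equivalence follows from the two bounds in (ii). Indeed, the main term is at least $\max(\frac12\sqrt\rho,\frac1\pi\ln\delta)$, so $1+\ln\rho$ is negligible in comparison.

It remains to prove the lower bounds. In Sections 5.3 and 5.4, the constants in $O(\cdot)$ are absolute.

### 5.2. From linear cycles to counterexamples

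Consider a periodic schedule indexed by $k\in\mathbb Z$, which updates every block and satisfies (3). As before, $\iota_k-1$ is the previous iteration of the same worker. A *cycle of level* $\lambda>0$ is a non-constant periodic sequence satisfying
$$\bar x^{k+1}=\bar x^k-\lambda^{-1}P_kH\bar x^{\iota_k}\qquad(k\in\mathbb Z)\tag{20}$$
for some symmetric matrix $H$ with $\|H\|\le1$.

Restricting to $k\ge0$ and replacing $\iota_k$ by $\max(\iota_k,0)$ gives a BD3MG schedule. It inherits the bounds $(\tau,\delta,\sigma)$ of the periodic one.

**Lemma 5.1.** *Assume that a cycle of level $\lambda$ exists, and let $0<\alpha<\lambda\mathcal L$. Append one coordinate to block $\mathcal B^0$. There is a coercive semi-algebraic $C^2$ function $f$ with $\mathcal L$-Lipschitz gradient for which BD3MG, with this schedule and $A=\alpha I$, fails to converge from a non-empty open set of initial points.*

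*Proof.* Let $H_0=(\alpha/\lambda)H$, so that $\|H_0\|<\mathcal L$. Fix $0<\mu<\min(\alpha,\mathcal L)$, and put $\eta=\mu/\alpha$, $Q=\mu I-H_0$ and $\psi(x)=\frac12\langle x,Qx\rangle$.

*Cutoff.* Let $\chi_0:\mathbb R^N\to[0,1]$ be semi-algebraic and $C^2$, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. Set $\chi(x)=J^{-1}\sum_{l=1}^J\chi_0(2^{-l}x)$. At each point, at most one summand has non-zero derivatives. Hence $\|x\|\|\nabla\chi(x)\|+\|x\|^2\|\nabla^2\chi(x)\|=O(1/J)$. It follows that $\nabla^2(\chi\psi)=\chi Q+O(1/J)$ uniformly. This estimate is unchanged when $\chi$ is dilated.

*Coercivity and attraction.* Let $\mathcal O$ be the finite set of points of the cycle, and define
$$f_0(x)=\tfrac12\langle x,H_0x\rangle+\big(1-\chi(x/D)\big)\psi(x)+\sum_{\bar x\in\mathcal O}\chi\big(D(x-\bar x)\big)\psi(x-\bar x).$$
For $D$ large, the correction terms have disjoint supports. Then $\nabla^2f_0$ is everywhere within $O(1/J)$ of a convex combination of $H_0$ and $\mu I$. We fix $J$, and then $D$, so that $\sup\|\nabla^2f_0\|<\mathcal L$. Outside a compact set, $f_0(x)=\frac\mu2\|x\|^2$. Near each $\bar x\in\mathcal O$,
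$$\nabla f_0(x)=H_0\bar x+\mu(x-\bar x).\tag{21}$$

*Initialization.* The initial jobs all read the same point, which requires a correction. They have distinct blocks. With the read times of the periodic schedule, set
$$b=\sum_{k\ge0:\ \iota_k\le0}P_kH_0(\bar x^{\iota_k}-\bar x^0).$$
Let $\Theta(x,s)$ be a compactly supported semi-algebraic $C^2$ function that equals $\langle b,x\rangle$ near $(0,1)$ and vanishes for $s\le1-\eta/2$. With $s$ the appended coordinate, define
$$f(x,s)=f_0(x)+\tfrac\mu2s^2+S\,\Theta(x/S,s/S).$$
The last term has Hessian $O(1/S)$. For $S$ large, $f$ has all the required properties, and this term equals $\langle b,x\rangle$ near $(\bar x^0,S)$.

Start from any $(x^0,s^0)$ close enough to $(\bar x^0,S)$. Iteration $0$ gives $s^1=(1-\eta)s^0<(1-\eta/2)S$, and later updates of $s$ multiply it by $1-\eta$. Thus only the initial jobs see the term $\Theta$.

By (21) and the choice of $b$, job $k$ uses the partial gradient $P_kH_0\bar x^{\iota_k}+\mu P_k(x^k-\bar x^k)$ in the variable $x$. Here we used that, by (3), its block does not change during the job. Therefore
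$$x^{k+1}-\bar x^{k+1}=(I-\eta P_k)(x^k-\bar x^k).$$
The deviation never grows, which justifies the use of (21) by induction. It tends to zero because every block is updated infinitely often. Hence $(x^k)$ approaches the cycle and does not converge. □

The level of a cycle is thus a lower bound for the corresponding threshold. When $\alpha\ge\mathcal L$, the matrix $\alpha I$ defines a genuine majorant of $f$, so majorization alone does not prevent the failure.

### 5.3. The two extreme regimes

**One slow block and one fast block.** Take two scalar blocks $y$ and $z$, each with its own worker, and let $\frac12\langle x,Hx\rangle=yz$. Update $y$ at the multiples of $\tau$, and $z$ at all other iterations. Let $\lambda=\frac12\sqrt{\tau-3}$. We check that there is a cycle with $(y,z)=(-1)^p(1,2\lambda)$ just after iteration $p\tau$.

The next update of $z$ reads $y=(-1)^{p-1}$, and the following $\tau-2$ updates read $y=(-1)^p$. In total, $z$ changes by $-(-1)^p(\tau-3)/\lambda=-4\lambda(-1)^p$. The next update of $y$ reads $z=2\lambda(-1)^p$, so it changes $y$ by $-2(-1)^p$. Both variables change sign, as required. With Lemma 5.1, this proves Theorem 5.1(i).

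The logarithmic terms come from a damped discrete Hilbert transform.

**Lemma 5.2.** *For each $n\ge1$, there are an antisymmetric circulant matrix $K=(K_{i-j})_{0\le i,j<n}$ and a symmetric matrix $0\prec W\preceq I$ such that $K\mathbf 1=0$, $W\mathbf 1=\mathbf 1$, and*
$$2|\langle y',Ky\rangle|\le\|y\|^2_{I-W}+\|y'\|^2_{I-W}\qquad(y,y'\in\mathbb R^n).\tag{22}$$
*Moreover, the vector $G$ with entries $G_i=\sum_{j\le i}K_{i-j}=-\sum_{j\ge i}K_{i-j}$ has the form*
$$G=g_n\mathbf 1-e,\qquad g_n=\tfrac1\pi\ln n+O(1),\qquad e\perp\mathbf 1,\qquad\|e\|^2\le\|e\|^2_{W^{-1}}\le n.\tag{23}$$

*Proof.* Let $q$ range over the integers with $1\le q<n/2$. Put $k_q=1-q^{-1/2}$ and
$$K_s=\frac2n\sum_qk_q\sin(2\pi qs/n).$$
On the plane $E_q$ spanned by the sine and cosine of frequency $2\pi q/n$, $K$ is $k_q$ times a rotation. It vanishes on the orthogonal complement of these planes. Let $W$ be $q^{-1/2}I$ on $E_q$ and the identity on that complement. This gives (22).

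The two expressions for $G_i$ agree because $K_0=0$ and $K\mathbf 1=0$. Summing the sines gives $G=g_n\mathbf 1-e$, with
$$g_n=\frac1n\sum_qk_q\cot\frac{\pi q}n,\qquad e_i=\sum_q\frac{k_q\cos\big(2\pi q(i+\frac12)/n\big)}{n\sin(\pi q/n)}.$$
Since $\cot t=1/t+O(1)$ on $(0,\pi/2]$, we get $g_n=\frac1\pi\ln n+O(1)$. Since $n\sin(\pi q/n)\ge2q$, the component of $e$ in $E_q$ has squared norm at most $n/(8q^2)$. Hence $\|e\|^2_{W^{-1}}\le\frac n8\sum_qq^{-3/2}\le n$. □

**Workers of equal speed.** Take $n=\sigma$ blocks, each identified with $\mathbb C\simeq\mathbb R^2$ and each with its own worker. Iteration $k$ updates block $k\bmod n$, so $\iota_k=k-n+1$. This schedule is admissible for $(\delta,\sigma)$. The operator $H=-\mathrm iK$ is Hermitian with norm at most $1$, hence symmetric as a real operator.

Let $\xi=\pi/(2n)$, and let the block updated at iteration $k$ take the value $e^{\mathrm i\xi k}$. In $\bar x^{\iota_k}$, block $(k-s)\bmod n$ then has value $e^{\mathrm i\xi(k-n-s)}$ for $0\le s<n$. Equation (20) reduces to
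$$\lambda(1+\mathrm i)=\sum_{s=0}^{n-1}K_se^{-\mathrm i\xi s}.$$
Put $\phi_s=\sin(\frac\pi4-\xi s)$. Since $K_{n-s}=-K_s$, the right side equals $e^{\mathrm i\pi/4}\sum_sK_s\phi_s$. By summation by parts and $G_{n-1}=0$, the equation holds when
$$\sqrt2\,\lambda=\sum_{s=0}^{n-1}G_s(\phi_s-\phi_{s+1}).$$
The differences $\phi_s-\phi_{s+1}$ lie in $[0,\pi/(2n)]$ and sum to $\sqrt2$. By (23), $\lambda\ge g_n-2$. If $\lambda>0$, Lemma 5.1 gives $\Lambda^*\ge\lambda$, and otherwise this inequality is trivial. Thus
$$\Lambda^*(\delta,\sigma)\ge\tfrac1\pi\ln\sigma-O(1).\tag{24}$$

### 5.4. The general case

Inequality (24) proves the lower bound of Theorem 5.1(ii) when $\rho$ is at most any fixed constant. We now assume that $\rho$ exceeds a large absolute constant, and we build a cycle in which the two effects add up.

**Blocks and workers.** Set
$$n=\lceil\sigma\sqrt\rho\rceil,\qquad n'=\max(1,\lfloor\sigma/2\rfloor),\qquad R=\lfloor(\delta-2n)/\sigma\rfloor.$$
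Then $n\ge\sigma$, $R\ge2$ and $\sqrt R=\sqrt\rho+O(1)$. Let $(K,W,G)$ and $(K',W',G')$ be given by Lemma 5.2 in dimensions $n$ and $n'$.

Assume first that $\sigma\ge2$. For $l\in\{0,1\}$, take a *slow* family $y_l\in\mathbb R^n$ and two *fast* families $z_l,z_l'\in\mathbb R^{n'}$. Every coordinate is a block. There are $n''=2n'$ fast coordinates for each $l$.

The pairs $(y_0,y_1)$, $(z_0,z_0')$ and $(z_1,z_1')$ are called *twins*. For each pair and each index $i$, one worker alternates between the $i$-th coordinates of the two twins. If $\sigma$ is odd, we add an idle block with its own worker. Its value is always zero. Each block belongs to a single worker, so (3) holds.

**Schedule.** A *round* of a family updates all its coordinates consecutively, in increasing or decreasing order. The order is chosen below. Time is divided into phases $p\in\mathbb Z$. Put $l=p\bmod2$ and $\epsilon_p=(-1)^{\lfloor p/2\rfloor}$.

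Phase $p$ repeats the following $\sigma$ iterations $R$ times: a round of $z_l$, the idle block if present, and a round of $z_l'$. In addition, one round of $y_l$ is inserted just before the last fast round of the phase.

At most $R\sigma+2n\le\delta$ iterations lie between two consecutive iterations of a worker. Hence Assumption 2(ii) holds.

**Orbit.** Let $h>0$. In phase $p$, each slow update adds $\epsilon_p$ and each fast update adds $\epsilon_ph$. At the start of the phase,
$$y_l=-\tfrac12\epsilon_p\mathbf 1,\qquad z_l=z_l'=-\tfrac12\epsilon_pRh\mathbf 1.\tag{25}$$
These prescriptions are consistent because $\epsilon_{p+2}=-\epsilon_p$.

A slow job completed in phase $p$ has its read time in phase $p-1$. It therefore sees the values (25) of $z_l$ and $z_l'$. A fast job completed in phase $p$ has its read time between the slow rounds of phases $p-2$ and $p$. It therefore sees the value (25) of $y_l$.

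**Quadratic form.** Define
$$\lambda=\tfrac12\big(\sqrt R+g_n+g_{n'}\big)-1,\qquad\gamma=\lambda-g_n,\qquad\gamma'=\lambda-g_{n'}.$$
Both $\gamma$ and $\gamma'$ equal $\frac12\sqrt\rho+O(\ln\rho)$, so they are at least $1$. Put
$$v=\lambda\mathbf 1-G,\qquad v'=\lambda\mathbf 1-G',\qquad b=\frac2{\sqrt{Rnn''\gamma\gamma'}},\qquad h=\frac{bn\gamma}2.$$
Define the symmetric matrix $H$ by
$$\tfrac12\langle x,Hx\rangle=\langle y_1,Ky_0\rangle+\sum_{l=0}^1\langle z_l',K'z_l\rangle+b\sum_{l=0}^1\langle v,y_l\rangle\langle v',z_l+z_l'\rangle.\tag{26}$$

**Verification of (20).** A job on coordinate $i$ reads the iterate just after coordinate $i$ of the twin family is updated. At that time, the twin equals a multiple of $\mathbf 1$, plus its current increment times the indicator of $\{j\le i\}$ or of $\{j\ge i\}$.

By Lemma 5.2, the terms in $K$ and $K'$ contribute $\pm G_i$ to a slow partial derivative and $\pm hG_i'$ to a fast one. The sign does not depend on $i$, and it is reversed when the order of the twin's round is reversed. All jobs started during one round are completed in the same phase $p$. We choose the order of that round so that the sign is $-\epsilon_p$. The schedule and the orbit then have a period of four phases.

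We have $\langle v,\mathbf 1\rangle=n\gamma$ and $\langle v',\mathbf 1\rangle=n'\gamma'$. By (25), the last term of (26) contributes
$$-\tfrac12\epsilon_p\,bRhn''\gamma'\,v_i=-\epsilon_pv_i\quad\text{(slow job)},\qquad-\tfrac12\epsilon_p\,bn\gamma\,v_i'=-\epsilon_phv_i'\quad\text{(fast job)}.$$
The partial derivatives that are read are thus $-\epsilon_p\lambda$ and $-\epsilon_ph\lambda$. This is (20).

**Verification of the spacing.** The order of a round depends only on its family and on whether the jobs it starts have the same sign $\epsilon_p$ as the round itself. Within a phase, all rounds of a fast family therefore have the same order, except for the last round of the phase.

Consequently, two successive updates of a block are either exactly $\sigma$ iterations apart, or separated by a whole slow round of length $n\ge\sigma$. The read times of a block are the update times of its twin block plus one, the idle block being its own twin. Hence Assumption 2(iii) holds.

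**Verification of the norm.** Let $\mathcal W$ be block diagonal, equal to $W$ on the slow families, to $W'$ on the fast ones, and to $1$ on the idle block. By (22), the terms of (26) in $K$ and $K'$ have total absolute value at most $\frac12\|x\|^2_{I-\mathcal W}$.

By (23), $\|v\|^2_{W^{-1}}\le n(\gamma^2+1)$ and $\|v'\|^2_{W'^{-1}}\le n'(\gamma'^2+1)$. Moreover,
$$b^2nn''(\gamma^2+1)(\gamma'^2+1)=\frac4R\Big(\gamma+\frac1\gamma\Big)\Big(\gamma'+\frac1{\gamma'}\Big)\le\frac{(\gamma+\gamma'+2)^2}R=1.$$
By the Cauchy-Schwarz inequality, the last term of (26) has absolute value at most
$$\sum_l\|y_l\|_W\big(\|z_l\|_{W'}^2+\|z_l'\|_{W'}^2\big)^{1/2}\le\tfrac12\|x\|^2_{\mathcal W}.$$
Adding the two bounds gives $\|H\|\le1$.

**The case $\sigma=1$.** Here $n'=1$, $K'=0$ and $G'=0$. We delete the families $z_l'$ and the idle block, let $z_l$ be its own twin, and take $n''=1$. A phase consists of $R$ updates of $z_l$, with the slow round inserted before the last one. All the verifications above hold with the terms in $z_l'$ omitted.

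**End of the proof of Theorem 5.1.** By Lemma 5.1 and (23),
$$\Lambda^*(\delta,\sigma)\ge\lambda=\frac12\sqrt\rho+\frac1{2\pi}(\ln n+\ln n')+O(1)=\frac12\sqrt\rho+\frac1\pi\ln\sigma+\frac1{4\pi}\ln\rho+O(1).\qquad\square$$

## 6. Conclusion

We have shown that the curvature required by BD3MG on smooth KL functions is asymptotically $\mathcal L(\frac12\sqrt{\delta/\sigma}+\frac1\pi\ln\sigma)$. Under the scheduling assumption of [7], this replaces $\mathcal L\sqrt\tau(1+\tau)/2$ by the optimal value $\mathcal L(\frac12+o(1))\sqrt\tau$. The coefficient of the remainder $\ln(\delta/\sigma)$ is only located between $1/(4\pi)$ and $4/5$. Our counterexamples are non-convex, so they do not exclude a smaller threshold for convex objectives.
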